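# Portfolio Optimization with Variable Transaction Costs: Exact Formulations of Optimal Size Θ(n log K) When n ≥ K Assets Share a Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract** Piecewise convex transaction costs are usually made smooth by giving each of $n$ assets one extra variable for each of its $K$ breakpoints. We show that the product $nK$ can be avoided when the assets share a schedule, meaning that their marginal costs jump at the same $K\ge2$ points by the same amounts. For arbitrary real breakpoints and jumps, we construct an exact formulation of the total cost with $O((n+K)\log K)$ variables, linear constraints and nonzero coefficients. Its objective is convex and continuously differentiable, and is affine if the costs are piecewise linear. Every linearly constrained formulation of the total cost with a differentiable objective needs at least $n\log_2K$ inequalities. The smallest size is therefore $\Theta(n\log K)$ for every shared schedule with $n\ge K$, although a single asset with generic breakpoints needs $\Omega(\sqrt K)$ inequalities. For generic breakpoints, we also show that size $O(n\log K)$ is possible only if a schedule is shared by $\Omega(K/\log^2K)$ assets.

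**Keywords** Convex programming · Portfolio optimization · Variable transaction costs · Extended formulations

## 1 Introduction

An investor who rebalances a large portfolio pays more for each further unit of an asset as the trade grows. Such costs are modeled by convex functions whose derivatives jump at certain breakpoints. The jumps make the problem nonsmooth, and the usual remedy is one variable for each asset and each piece of its cost. With $n$ assets and $K$ breakpoints per asset, this adds on the order of $nK$ variables and constraints.

Best and Hlouskova [1] start from the size of this formulation and avoid it by solving a sequence of $n$-dimensional problems. In [2], it is avoided by smoothing the costs and then passing to an active set method. The present paper asks how large a single exact formulation has to be.

For one asset with a piecewise linear cost, this is the question of the extension complexity [3] of a polygon. Regular $K$-gons need only $O(\log K)$ inequalities [4], but generic ones need $\Omega(\sqrt K)$ [5]. Reference [6] gives $O(K^{2/3})$ for all polygons. The bound $O(\sqrt K)$ is proved in [7] for polygons inscribed in a circle, and in [8] for all polygons if a difference of two linear programs is allowed. Treating the assets separately thus gives size $O(nK^{2/3})$, and cannot in general give less than order $n\sqrt K$. Whether joint treatment helps was studied for Cartesian products in [9], and [10] gives products for which it does.

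We show that, for the total cost of assets with a common schedule, joint treatment reduces the size per asset to $O(\log K)$. Every schedule then becomes as cheap as a regular polygon. The phenomenon resembles Uhlig's mass production theorem for Boolean circuits [11].

We write $t_+=\max\{t,0\}$ and use a prime for transposition. The problem is

$$\min\{f(x)+C(x)\mid Ax\le b,\ x\in X\},\qquad C(x)=\sum_{i=1}^n c_i(x_i),\tag{1}$$

where $x$ is the vector of holdings, $-f$ is an expected utility and $X=\prod_i[\xi_{i0},\xi_{i,K+1}]$. The transaction cost of asset $i$ is

$$c_i(t)=g_i(t)+\sum_{k=1}^K a_{ik}(t-\xi_{ik})_+ .\tag{2}$$

Here $g_i$ is the differentiable part, and $a_{ik}$ is the jump of the marginal cost at the breakpoint $\xi_{ik}$. The breakpoints and jumps form the *schedule* of the asset.

A *formulation* of $C$ consists of a polyhedron $Q$ in variables $(x,w)$ that projects onto $X$, and a function $\Phi$ differentiable on a neighborhood of $Q$, such that

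$$C(x)=\min\{\Phi(x,w)\mid (x,w)\in Q\},\qquad x\in X,\tag{3}$$

with the minimum attained. Its *size* is the number of inequalities describing $Q$. Substituting (3) into (1) removes the nonsmoothness of $C$ for every choice of $f$, $A$ and $b$. Our lower bounds allow any number of variables and equations, while our upper bounds count these as well.

Our main result, Theorem 3.1, is a formulation of size $O((n+K)\log K)$ for assets with a common schedule. As in the formulation in [1], the constraint matrix does not depend on the schedule. The breakpoints appear only on the right-hand side, and the jumps only in the objective. By Theorem 4.1, the size is optimal up to a constant factor for every schedule when $n\ge K\ge2$.

Several ingredients are borrowed. The relaxed sorting network and the counting of faces are due to Goemans [12]. The idea of letting distant blocks share variables appears in [7]. Theorem 4.2 combines algebraic independence, as in [5], with a dimension count in the style of Shoup and Smolensky [13]. The new ingredient is Theorem 2.1, which replaces the $N^2$ inequalities of a discrete Legendre transform by $O(N\log N)$ inequalities.

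Section 2 proves that theorem. Section 3 builds the formulation and extends it to scaled and weighted assets. Section 4 gives the lower bounds, and Sect. 5 states what remains open.

## 2 Nonnegativity Conditions

This section expresses the total cost through the nonnegativity of one array, and then certifies that nonnegativity by a small linear system.

**Assumption 2.1** Let $K\ge2$.

(i) Each $c_i$ has the form (2), where $g_i$ is convex and continuously differentiable on $\mathbb R$, $\xi_{i0}<\xi_{i1}<\dots<\xi_{i,K+1}$, and all $a_{ik}>0$.

(ii) $\xi_{ik}=\xi_k$ and $a_{ik}=a_k$ for $i=1,\dots,n$ and $k=1,\dots,K$.

**Remark 2.1** The costs in [1] have the form (2), because subtracting the jumps leaves a continuous nondecreasing derivative. Our $K$ counts the jumps on the buy and sell sides together. The functions $g_i$ need not be twice differentiable. Under (ii), they and the bounds on the holdings may still differ from asset to asset.

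Let $x_{[1]}\ge\dots\ge x_{[n]}$ be the sorted entries of $x$. For thresholds $y_k$, put

$$S_j=\sum_{i\le j}x_{[i]},\qquad T_k=\sum_{i=1}^n(x_i-y_k)_+ .\tag{4}$$

Under Assumption 2.1, $C(x)=\sum_i g_i(x_i)+\sum_k a_kT_k$ when $y=\xi$. Also $T_k=\max_{0\le j\le n}(S_j-jy_k)$, a familiar conjugacy relation [14]. So $T$ is the smallest vector for which all the numbers $T_k+jy_k-S_j$ are nonnegative. Imposing these conditions one by one would again take about $nK$ inequalities.

**Definition 2.1** *An $m$-array is a function on $\{0,\dots,m-1\}^2$ of the form*
$$Z(j,k)=u_j+v_k+jy_k .$$
*It is plain if $Z(j,k)=U(j)+V(j,k)$, where $U\ge0$, $V\ge0$, and $V(\cdot,k)$ is affine for every $k$.*

Plain arrays are nonnegative and form a convex cone. In a linear system, an array is stored as a triple $(u,v,y)$.

**Lemma 2.1** *The array represented by $(u,v,y)$ is plain if and only if there are scalars $\alpha,\beta$ such that, for $0\le j,k<m$,*

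$$u_j-\alpha-\beta j\ge0,\qquad v_k+\alpha\ge0,\qquad v_k+\alpha+(m-1)(y_k+\beta)\ge0.\tag{5}$$

*Proof* Given (5), take $U(j)=u_j-\alpha-\beta j$ and $V(j,k)=v_k+\alpha+j(y_k+\beta)$. Conversely, let $Z=U+V$ be plain. Then $u_j-U(j)=V(j,0)-v_0-jy_0$ is an affine function $\alpha+\beta j$. Hence $U$ and $V$ have the form just given, and (5) follows. □

A $2m$-array $Z$ has four quarters
$$Z^\eta(j,k)=Z(j+\eta_1m,\ k+\eta_2m),\qquad \eta\in\{0,1\}^2.$$
Each is an $m$-array, with triple
$$\bigl(u_{j+\eta_1m},\ \ v_{k+\eta_2m}+\eta_1m\,y_{k+\eta_2m},\ \ y_{k+\eta_2m}\bigr).$$

Let $N\ge2$ be a power of two. For each scale $m=1,2,4,\dots,N$, divide $\{0,\dots,N-1\}^2$ into squares of side $m$, indexed by $(I,J)$ with $0\le I,J<N/m$. Put two squares in the same *class* if their indices differ by an integer multiple of $(5,5)$. A class is determined by $I-J$ and $I\bmod5$, so there are fewer than $10N/m$ classes at scale $m$.

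**Definition 2.2** *An $N$-array $Z$ is certified if there are $m$-arrays $Z_m[I,J]$, one for each scale and class, such that $Z_N[0,0]=Z$ and*

$$Z_{2m}[I,J]^\eta-Z_m[2I+\eta_1,\,2J+\eta_2]\ \text{ is plain},\tag{6a}$$
$$Z_1[I,J]\ge0.\tag{6b}$$

*Condition (6a) is imposed for each $m<N$, each class at scale $2m$ and each $\eta$. Condition (6b) is imposed for each class at scale $1$.*

Shifting $(I,J)$ by $(5,5)$ shifts the smaller square in (6a) by $(10,10)$. Thus (6a) does not depend on the representative of the class.

**Theorem 2.1** *Conditions (6) can be written as at most $60N\log_2N+10N$ homogeneous linear inequalities in $O(N\log N)$ variables, each with at most six nonzero coefficients, all integers. Moreover:*

(i) *every certified array is nonnegative;*

(ii) *if $x\in\mathbb R^{N-1}$, $y_0\le\dots\le y_{N-1}$, and $S,T$ are given by (4), then the array $Z(j,k)=T_k+jy_k-S_j$ is certified.*

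*Proof* There are fewer than $5N/m$ classes at scale $2m$. Each contributes four conditions (6a), and each condition takes $3m$ inequalities and two further variables by Lemma 2.1. This gives fewer than $60N$ inequalities per scale, and (6b) adds fewer than $10N$. The triples use fewer than $30N$ variables per scale. The claim about coefficients follows from (5) and the formula for a quarter.

Part (i) follows by induction on the scale, since every quarter of $Z_{2m}[I,J]$ is a plain array plus an array of scale $m$.

We prove (ii) in three stages.

*Reduction to elementary arrays.* Define
$$\mu(\sigma,\tau)=\sigma_+-\sigma\,\mathbf 1[\tau<0]=\begin{cases}\sigma_+,&\tau\ge0,\\(-\sigma)_+,&\tau<0.\end{cases}$$
By the first expression, any translate of $\mu$ restricted to a square is an array. From (4),
$$Z(j,k)=\sum_{i\le j}(y_k-x_{[i]})_++\sum_{i>j}(x_{[i]}-y_k)_+ .$$
For real $\theta$, let $p(\theta)=\#\{i\mid x_i>\theta\}$ and $q(\theta)=\#\{k\mid y_k\le\theta\}$. Then $x_{[i]}>\theta$ exactly when $i\le p(\theta)$, and $y_k>\theta$ exactly when $k\ge q(\theta)$. Writing each positive part as the length of an interval gives

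$$Z(j,k)=\int\mu\bigl(j-p(\theta),\,k-q(\theta)\bigr)\,d\theta.\tag{7}$$

The integrand is a step function of $\theta$ that vanishes for large $|\theta|$. Certified arrays form a convex cone. It therefore suffices to certify $\mu(j-p,k-q)$ for fixed integers $0\le p<N$ and $0\le q\le N$.

*Choice of the auxiliary arrays.* For any $(I,J)\in\mathbb Z^2$, let $G_m[I,J]$ be the $m$-array with entries $\mu(\sigma,\tau)$, where
$$\sigma=Im+j-p,\qquad\tau=Jm+k-q.$$
Define the offsets of the square by $d_1=I-\lfloor p/m\rfloor$ and $d_2=J-\lfloor q/m\rfloor$. Throughout the square,

$$(d_1-1)m<\sigma<(d_1+1)m,\qquad(d_2-1)m<\tau<(d_2+1)m.\tag{8}$$

This yields three facts about $G=G_m[I,J]$.

(a) *If $(d_1,d_2)\ne(0,0)$, then $G$ is plain.* If $d_2\ne0$, then $\tau$ has constant sign and $G$ depends only on $j$. If $d_1\ne0$, then $\sigma$ has constant sign and $G$ is affine in $j$ for each $k$. In both cases $G\ge0$.

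(b) *If $|d_1|\ge2$ and $|d_1-d_2|\le1$, then $G-m$ is plain.* Here $\sigma$ and $\tau$ have the same sign. So $G=|\sigma|>m$, and $G$ depends only on $j$.

(c) *If $|d_1|\le1$, then $2m-G$ is plain.* For $d_1=\pm1$, this array is affine in $j$ for each $k$, and it is nonnegative because $|\sigma|<2m$. For $d_1=0$, we have $|\sigma|<m$, and
$$2m-G=(m-\sigma_+)+\bigl(m+\sigma\,\mathbf 1[\tau<0]\bigr)$$
is a decomposition of the required kind.

Now set

$$Z_m[I,J]=\begin{cases}0,&|d_1-d_2|\ge2&\text{(zero type)},\\ m,&|d_1-d_2|\le1,\ \ d_1\equiv\pm2\pmod5&\text{(constant type)},\\ G_m[I-5t,J-5t],&|d_1-d_2|\le1,\ \ |d_1-5t|\le1,\ t\in\mathbb Z&\text{(copy type)}.\end{cases}\tag{9}$$

Exactly one case applies to each $(I,J)\in\mathbb Z^2$, and the result is unchanged when $(I,J)$ is shifted by $(5,5)$. All these arrays are nonnegative, so (6b) holds. The square $(0,0)$ at scale $N$ has offsets $(0,0)$ or $(0,-1)$. It is thus of copy type with $t=0$, and $Z_N[0,0]$ is the array to be certified.

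*Verification of (6a).* Call the square at scale $2m$ the parent and its quarter the child. Let their offsets be $(D_1,D_2)$ and $(d_1,d_2)$. Since $\lfloor p/m\rfloor-2\lfloor p/(2m)\rfloor\in\{0,1\}$, and likewise for $q$,

$$|d_1-2D_1|\le1,\qquad|d_2-2D_2|\le1.\tag{10}$$

By the shift invariance of (9), we may assume $|D_1|\le2$.

If the parent is of zero type, then (10) gives $|d_1-d_2|\ge2$, so the child is of zero type too.

If the parent is of constant type, its quarter is the constant $2m$. The child is $0$, $m$, or the array $\tilde G$ of a square whose first offset lies in $\{-1,0,1\}$.

If the parent is of copy type, then $|D_1|\le1$ and $t=0$. Its quarter is therefore $G=G_m[2I+\eta_1,2J+\eta_2]$. By (10), $|d_1|\le3$. Hence a child of constant type has $|d_1|\in\{2,3\}$, and a child of copy type has $t=0$ and equals $G$.

Table 1 lists all the resulting differences. Each is plain, which proves (ii). □

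**Table 1** The difference in (6a)

| Parent | Child | Difference | Why it is plain |
|---|---|---|---|
| zero | zero | $0$ | nonnegative constant |
| constant | zero or constant | $2m$ or $m$ | nonnegative constant |
| constant | copy | $2m-\tilde G$ | (c) |
| copy | zero | $G$ | (a) |
| copy | constant | $G-m$ | (b) |
| copy | copy | $0$ | nonnegative constant |

## 3 Detailed Construction of the Formulation

It remains to supply the sums $S_j$. A comparator takes two numbers and returns the larger on its upper output and the smaller on its lower output. A sorting network is a fixed arrangement of comparators that puts every input in nonincreasing order. By [15], there are sorting networks on $\nu$ inputs with $O(\nu\log\nu)$ comparators.

The following steps define a linear system in $x\in\mathbb R^n$, $y,t\in\mathbb R^K$ and auxiliary variables.

**Construction**

**Step 0. Blocks.** Let $\nu=\min\{n,K\}$, and let $N$ be the power of two with $\nu<N\le2\nu$. Divide the assets into $\lceil n/\nu\rceil$ sets and the indices $1,\dots,K$ into $\lceil K/\nu\rceil$ intervals, each with at most $\nu$ elements. Carry out Steps 1 and 2, with fresh auxiliary variables, for each pair of a set and an interval. Within a pair, denote the holdings by $x_1,\dots,x_{n_0}$ and the thresholds, in their given order, by $y_0,\dots,y_{K_0-1}$.

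**Step 1. Sorting.** Take a sorting network with inputs $x_1,\dots,x_{n_0}$, and give every comparator output a variable. For a comparator with inputs $r_1,r_2$, upper output $s_1$ and lower output $s_2$, impose
$$s_1+s_2=r_1+r_2,\qquad s_1\ge r_1,\qquad s_1\ge r_2.$$
If $z_1,\dots,z_{n_0}$ are the final outputs, impose $S_0=0$ and $S_j=S_{j-1}+z_j$ for $j=1,\dots,n_0$.

**Step 2. Certification.** Introduce free variables $T_0,\dots,T_{N-1}$, $S_j$ for $n_0<j<N$, and $y_k$ for $K_0\le k<N$. Require the $N$-array with triple $(-S,T,y)$ to be certified.

**Step 3. Summation.** For each original index $k$, set $t_k$ equal to the sum of the corresponding variables $T$ over all pairs whose interval contains $k$.

**Theorem 3.1** *The system depends only on $n$ and $K$. It has*
$$O\bigl((n+K)\log(1+\min\{n,K\})\bigr)$$
*variables, constraints and nonzero coefficients, and the following properties.*

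(i) *Every solution satisfies $t_k\ge\sum_i(x_i-y_k)_+$ for all $k$.*

(ii) *For every $x$ and every nondecreasing $y$, there is a solution in which all these inequalities are equations.*

*Consequently, under Assumption 2.1, the system together with $y=\xi$, $x\in X$ and the objective*

$$\Phi=\sum_{i=1}^ng_i(x_i)+\sum_{k=1}^Ka_kt_k\tag{11}$$

*is a formulation of $C$.*

*Proof* There are at most $2\max\{n,K\}/\nu$ pairs. By Theorem 2.1 and [15], each contributes $O(\nu\log(2\nu))$ variables, constraints and nonzero coefficients. Step 3 adds $O(n+K)$.

For (i), fix a pair and a set $B$ of $j$ of its assets. We first show, following [12], that

$$S_j\ge\sum_{i\in B}x_i.\tag{12}$$

Run the sorting network on the indicator vector of $B$, and follow the sum of the variables on the wires that carry a one. A comparator receiving two zeros or two ones leaves this sum unchanged. A comparator receiving a single one sends it to the upper output, whose variable is at least as large as both inputs. So the sum never decreases. At the end, the ones occupy the first $j$ wires, which proves (12).

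By Theorem 2.1(i), $T_k\ge S_j-jy_k$. Taking $B=\{i\mid x_i>y_k\}$ in (12) gives $T_k\ge\sum_{i\le n_0}(x_i-y_k)_+$. Step 3 then yields (i).

For (ii), let every comparator return the true maximum and minimum. In each pair, pad the thresholds to length $N$ by repeating the last one. Pad the holdings to length $N-1$ with a number smaller than all holdings and thresholds. Define $S$ and $T$ by (4) for the padded vectors. The padding changes neither $S_j$ for $j\le n_0$ nor $T_k$ for $k<K_0$. Thus Step 1 is satisfied, Step 2 can be satisfied by Theorem 2.1(ii), and Step 3 gives the required equations.

Since all $a_k>0$, (i) shows that $\Phi\ge C(x)$ at every solution, and (ii) shows that equality is attained. □

Assets usually differ in target, liquidity and price. These differences can be absorbed as follows.

**Corollary 3.1** *Let Assumption 2.1(i) hold.*

(i) *If the assets use $M$ different schedules, then $C$ has a formulation of size $O((n+MK)\log K)$.*

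(ii) *Suppose that*
$$c_i(t)=g_i(t)+\lambda_i\,c\!\left(\frac{t-\hat x_i}{\omega_i}\right),\qquad c(z)=\sum_{k=1}^Ka_k(z-\xi_k)_+,$$
*with real $\hat x_i$, real $\omega_i>0$ and integers $1\le\lambda_i\le\Lambda$. Put $R=\max\{2,\lfloor n/K\rfloor\}$ and $\ell=1+\lfloor\log_R\Lambda\rfloor$. Then $C$ has a formulation of size $O(\ell(n+K)\log K)$. This is $O(n\log K)$ if $n\ge K^2$ and $\Lambda\le n^\rho$ for a fixed $\rho$.*

*Proof* For (i), apply Theorem 3.1 to each schedule and add the objectives.

For (ii), put $z_i=(x_i-\hat x_i)/\omega_i$. Let $B_{h\delta}$ be the set of assets for which $\lambda_i$ has digit $\delta$ in position $h$ in base $R$. Then
$$\sum_i\lambda_ic(z_i)=\sum_{h=0}^{\ell-1}\sum_{\delta=1}^{R-1}\delta R^h\sum_{i\in B_{h\delta}}c(z_i).$$
Apply Theorem 3.1 to each nonempty inner sum. For fixed $h$, the sets are disjoint and $RK\le n+2K$, so their total size is $O((n+K)\log K)$. Finally, $n\ge K^2$ implies $R\ge n^{1/4}$, and so $\ell\le1+4\rho$. □

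Ben-Tal and Nemirovski [4] approximate the Euclidean norm with $O(n\log(1/\varepsilon))$ inequalities by using the symmetry of the circle. For $n\ge\varepsilon^{-1/2}$, the same order suffices, with additive error $\varepsilon$ per asset, for any common convex cost with Lipschitz constant one.

**Corollary 3.2** *Let $c$ be convex and $1$-Lipschitz on $[0,1]$, and let $0<\varepsilon\le1/2$. There is a function within $n\varepsilon$ of $\sum_ic(x_i)$ on $[0,1]^n$ that has a formulation with an affine objective and size $O((n+\varepsilon^{-1/2})\log(1/\varepsilon))$.*

*Proof* Put $\delta=\sqrt\varepsilon$. Cut $[0,1]$ at the multiples of $\delta$, and once where the right derivative of $c$ passes each multiple of $\delta$. There are $O(1/\delta)$ cuts. Each resulting open interval has length at most $\delta$, and the derivative varies on it by at most $\delta$. So the linear interpolant is convex and within $\varepsilon$ of $c$. Apply Theorem 3.1 to it. □

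**Remark 3.1** (a) The variables $x_i$ may be the returns of a portfolio in $n$ equally likely scenarios. Assumption 2.1(ii) is then automatic, and Theorem 3.1 formulates any concave piecewise linear expected utility with $K$ breakpoints in size $O((n+K)\log K)$.

(b) By parts (i) and (ii) of Theorem 3.1, the expression (11) may also replace $C(x)$ in a constraint that bounds the total cost from above, such as a budget constraint.

## 4 Lower Bounds

The bounds in this section hold for every differentiable objective $\Phi$, convex or not. The reason is that each combination of breakpoints must be produced by the polyhedron itself.

**Lemma 4.1** *Let Assumption 2.1(i) hold, and let $(Q,\Phi)$ be a formulation of $C$. For each $\kappa\in\{1,\dots,K\}^n$, the polyhedron $Q$ has a nonempty face $F_\kappa$ whose projection is the single point $x^\kappa=(\xi_{1\kappa_1},\dots,\xi_{n\kappa_n})'$.*

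*Proof* Let $w^\kappa$ attain the minimum in (3) at $x^\kappa$. Let $F_\kappa$ be the face containing $(x^\kappa,w^\kappa)$ in its relative interior. For every subgradient $\pi$ of $C$ at $x^\kappa$ and every $(x,w)\in Q$,
$$\Phi(x,w)\ge C(x)\ge\Phi(x^\kappa,w^\kappa)+\pi'(x-x^\kappa).$$
Hence every direction $(\Delta x,\Delta w)$ parallel to $F_\kappa$ satisfies
$$\nabla\Phi(x^\kappa,w^\kappa)'(\Delta x,\Delta w)=\pi'\Delta x.$$
The subgradients fill a box with side lengths $a_{i\kappa_i}>0$, and the left side does not depend on $\pi$. Therefore $\Delta x=0$. □

**Theorem 4.1** *Under Assumption 2.1(i), every formulation of $C$ has size at least $n\log_2K$. If Assumption 2.1(ii) also holds and $n\ge K$, the smallest size is $\Theta(n\log K)$, with constants independent of the schedule.*

*Proof* The $K^n$ faces in Lemma 4.1 are distinct, and a polyhedron described with $s$ inequalities has at most $2^s$ nonempty faces. The upper bound is Theorem 3.1. □

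The last result shows that the number of assets sharing a schedule cannot in general be much smaller than $K$.

**Theorem 4.2** *Let Assumption 2.1(i) hold. Suppose that the assets are divided into groups of at most $\nu\le K$ members, and that the members of a group have the same $K$ breakpoints. Suppose also that these numbers, $K$ for each group, are together algebraically independent over $\mathbb Q$. Then every formulation of $C$ has size at least*
$$2n\left(\frac{\sqrt{\lfloor K/\nu\rfloor}}{e}-1\right).$$

*Proof* Put $L=\lfloor K/\nu\rfloor$. Select $L$ breakpoints for each asset, using disjoint sets within each group. The $nL$ selected numbers are algebraically independent. Let $\kappa$ range over the $L^n$ ways to choose one selected breakpoint per asset.

Let the formulation have size $s$. On the affine space defined by its equations, let $\sigma\in\mathbb R^s$ be the vector of slacks of its inequalities. The possible values of $\sigma$ form an affine space $\{\sigma\mid H\sigma=h\}$, where $H$ has $r$ linearly independent rows.

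If two points have the same slacks, their difference is parallel to every nonempty face of $Q$. By Lemma 4.1, they have the same $x$. Thus, for some $\gamma$ and $\gamma_0$,
$$x_1+\dots+x_n=\gamma'\sigma+\gamma_0 .$$

Let $\sigma^\kappa$ be the slack vector of a relative interior point of $F_\kappa$, and let $B$ be its support. If $\Delta\sigma$ is supported on $B$ and $H\Delta\sigma=0$, then small moves from $\sigma^\kappa$ along $\Delta\sigma$ give slack vectors of points of $F_\kappa$. Hence $\gamma'\Delta\sigma=0$. It follows that there is $\pi^\kappa\in\mathbb R^r$ such that $\gamma-H'\pi^\kappa$ vanishes on $B$.

A derivation of $\mathbb R$ is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aD(b)+bD(a)$. Apply one, entry by entry, to $H\sigma^\kappa=h$ and to $\sum_i\xi_{i\kappa_i}=\gamma'\sigma^\kappa+\gamma_0$. Since $D\sigma^\kappa$ is supported on $B$, we have $\gamma'D\sigma^\kappa=(\pi^\kappa)'HD\sigma^\kappa$. Therefore

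$$D\Bigl(\sum_i\xi_{i\kappa_i}\Bigr)=(D\gamma)'\sigma^\kappa+D\gamma_0+(\pi^\kappa)'\bigl(Dh-(DH)\sigma^\kappa\bigr).\tag{13}$$

The right side is a polynomial of degree at most two in $(\pi^\kappa,\sigma^\kappa)$, with coefficients independent of $\kappa$.

For each selected breakpoint $\xi_{ik}$, there is a derivation that takes the value one on it and zero on all other selected breakpoints. To obtain it, extend the selected numbers to a transcendence basis of $\mathbb R$ over $\mathbb Q$ and take a partial derivative. This extends to $\mathbb R$ because derivations extend to separable algebraic extensions [16, Chap. VIII]. For this derivation, the left side of (13) is $\mathbf 1[\kappa_i=k]$.

Multiplying $n$ of these polynomials, one for each asset, gives a polynomial of degree at most $2n$. It equals one at a prescribed point $(\pi^\kappa,\sigma^\kappa)$ and zero at all the others. We thus obtain $L^n$ linearly independent polynomial functions on $\mathbb R^r\times\{\sigma\mid H\sigma=h\}$, an affine space of dimension $s$. Consequently
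$$L^n\le\binom{s+2n}{2n}\le\left(\frac{e(s+2n)}{2n}\right)^{2n},$$
which rearranges to the stated bound. □

**Remark 4.1** The independence hypothesis holds for almost every choice of the groups' breakpoints. For such data, size $O(n\log K)$ requires $\nu=\Omega(K/\log^2K)$. By Corollary 3.1(i), it is enough that each schedule be shared by at least $K$ assets.

## 5 Conclusions

We have determined, up to a constant factor, the smallest exact formulation of variable transaction costs for $n\ge K$ assets with a common schedule of $K\ge2$ breakpoints. Its size is $\Theta(n\log K)$ for every schedule, compared with order $nK$ for the usual formulation. The construction is sparse, and its constraint matrix is the same for all schedules. For $n\ge K^2$, the bound also covers assets that are shifted, rescaled and weighted by polynomially bounded integers.

The results concern the size of formulations. The constants are large, particularly those of the sorting network in [15], and we make no claim about running times in practice. We have not determined the optimal size for $n<K$, or for arbitrary real weights in Corollary 3.1.

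## References

1. Best, M.J., Hlouskova, J.: An algorithm for portfolio optimization with variable transaction costs, Part 1: Theory. J. Optim. Theory Appl. **135**, 563–581 (2007)
2. Potaptchik, M., Tunçel, L., Wolkowicz, H.: Large scale portfolio optimization with piecewise linear transaction costs. Optim. Methods Softw. **23**, 929–952 (2008)
3. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
5. Fiorini, S., Rothvoß, T., Tiwary, H.R.: Extended formulations for polygons. Discrete Comput. Geom. **48**, 658–668 (2012)
6. Shitov, Y.: Sublinear extensions of polygons. arXiv:1412.0728
7. Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of low-dimensional polytopes. Trans. Am. Math. Soc. **375**, 4209–4250 (2022)
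8. Black, A.E., Hertrich, C., Kober, S., Loho, G.: Two linear programs are better than one. arXiv:2610.15909 (2026)
9. Tiwary, H.R., Weltge, S., Zenklusen, R.: Extension complexities of Cartesian products involving a pyramid. arXiv:1702.01959 (2017)
10. Liu, M.: Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631 (2026)
11. Uhlig, D.: On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. Math. Notes **15**, 558–562 (1974)
12. Goemans, M.X.: Smallest compact formulation for the permutahedron. Math. Program. **153**, 5–11 (2015)
13. Shoup, V., Smolensky, R.: Lower bounds for polynomial evaluation and interpolation problems. Comput. Complex. **6**, 301–311 (1997)
14. Ogryczak, W., Ruszczyński, A.: Dual stochastic dominance and related mean-risk models. SIAM J. Optim. **13**, 60–78 (2002)
15. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica **3**, 1–19 (1983)
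16. Lang, S.: Algebra, 3rd edn. Springer, New York (2002)
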